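\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}
\title{Sharp Order--Rate--Accuracy Trade-offs for Time-Invariant Gossip Kalman--Bucy Filters with Identical Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely a sensor network running randomized gossip can approach the centralized Kalman filter when each node stores a given number of real variables. The system is linear Gaussian in continuous time, and pairs of nodes meet at Poisson times. Let $d$ be the order of the centralized filter, $p$ the rank of the total measurement information, and $\lambda_2,\dots,\lambda_n$ the nonzero Laplacian eigenvalues of the contact rates. Define $\tau_k$ by $\sum_j(1+\tau_k\lambda_j/(2k+1))^{-(2k+1)}=1/2$. Suppose that identical sensors run a common linear time-invariant filter of order at most $d+kp$ and average their states at each contact. We prove that the least excess mean square error is then $\Theta(\tau_k)$ whenever $\tau_k$ is small enough, with constants independent of $n$, $k$, the graph and the rates. The upper bound extends to unequal but balanced sensors and to switching topologies. On expanders with contact rate $\mu$ at every node, no other linear exchange rule gains more than a constant factor. There, for fixed $k$, the excess is $\Theta(n^{1/(2k+1)}/\mu)$, so one extra vector per node reduces the required rate from order $n$ to order $n^{1/3}$. Under power budgets, a convex program gives the best averaging design up to a constant factor. Finally, for balanced sensors, as $n\to\infty$ and $\mu/\ln n\to\infty$, we find the exact leading term of the least excess over all protocols and all Poisson contact rates of at most $\mu$ per node. A linear time-invariant filter attains it on the complete graph.
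\end{abstract}

\section{Introduction}\label{sec:intro}
The nodes of a wireless sensor network have little energy and little memory. When they track a dynamical process, the benchmark is the centralized Kalman filter, which receives every measurement at once. A distributed filter tries to give each node a comparable estimate through exchanges between neighbors. Well-known constructions use embedded consensus filters \cite{Saber2005} or diffusion of local estimates \cite{Cattivelli2010}.

Randomized gossip \cite{Boyd2006} suits this task because only two nodes talk at a time and no schedule or common clock is needed. Kar and Moura \cite{Kar2011} proved stochastic boundedness for a filter in which neighbors swap their states. Li \textit{et al.} \cite{Li2014} added the dissemination of observations and studied large deviations as the dissemination rate grows. Khan and Jadbabaie \cite{Khan2011} asked how unstable a process can be tracked with one exchange per step.

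Qin, Wang, Shi and Kang \cite{Qin2018} combined local Kalman updates with pairwise averaging of the estimates, and asked how accurate gossip filtering can be made under an energy budget. Because the expected error is hard to express, they optimized the error of a noncooperative filter in its place. That substitute does not reflect the averaging. It therefore leaves open how the attainable error depends on the gossip rates, on the network and on the size of the local filter.

The closest answers known to us concern particular filters with strong coupling. Battilotti \textit{et al.} \cite{Battilotti2020} showed that a continuous-time consensus filter tends to the centralized one as its coupling gain grows. Related limits hold for time-varying systems \cite{Perez2025} and, as the number of consensus steps grows, under link failures \cite{Battilotti2023}. For noisy consensus with fixed node dynamics, the steady-state disagreement is governed by sums of inverse Laplacian eigenvalues \cite{Xiao2007,Bamieh2012}. We know of no earlier matching bounds for the best filter of a prescribed order.

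This paper gives such bounds in continuous time with Poisson contacts. No consensus is assumed to be reached between measurements. The contributions are the following.
\begin{itemize}
\item[1)] For identical sensors that run a common linear time-invariant filter and average their states, we find the least excess error at order $d+kp$ on every network, up to constant factors. It is an explicit spectral time $\tau_k$, provided $\tau_k$ is small enough (Theorems \ref{thm:upper} and \ref{thm:lower}). As $k$ grows, $\tau_k$ passes from the normalized Kirchhoff index to a mixing time. The filter that attains the bound also works for balanced unequal sensors without local observability, and under switching topologies.
\item[2)] On expanders with equal node rates, the same law holds for all linear exchange rules between identical time-invariant nodes. For a fixed small excess error, the required contact rate has order $n,n^{1/3},n^{1/5},\dots$ for $k=0,1,2,\dots$.
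\item[3)] Under power budgets, we reduce the joint choice of rates and averaging filter to a convex program, at the cost of a constant factor in the true excess error (Theorem \ref{thm:design}). For large networks of balanced sensors with node rates at most $\mu\gg\ln n$, we also find the asymptotically exact optimum over all protocols (Theorem \ref{thm:exact}).
\end{itemize}

Our filter passes the innovations through a cascade of gossiped low-pass stages. Low-pass consensus stages appear in \cite{Saber2005}, and cascades were used for dynamic average consensus, including a randomized version, by Franceschelli and Gasparri \cite{Franceschelli2019}. What we add is the proof that a suitable cascade is optimal for its order, up to constants. The converse is a pole and zero count in the tradition of Bode-type limitations \cite{Freudenberg1985}.

Section \ref{sec:setup} describes the model. Section \ref{sec:main} presents the filter and the matching lower bounds. Section \ref{sec:power} treats power budgets, and Section \ref{sec:examples} gives examples. The longer proofs of theorems are in the appendices.

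\textbf{Notations:} $X'$ is the transpose of $X$, and $\|X\|$ and $\|X\|_F$ are its spectral and Frobenius norms. The Euclidean norm is $|\cdot|$, $e_i$ is the $i$th unit vector, and $\Pi=\mathbf 1\mathbf 1'/n$. The Laplace transform of $T$ is $\widehat T$. The symbols $*$ and $\otimes$ denote causal convolution and the Kronecker product. The letter $c$ denotes positive constants that may change from line to line. They depend only on the system data $(A,Q,S)$ defined below and, in upper bounds, on $\beta$.

\section{Preliminaries and Problem Formulation}\label{sec:setup}
\subsection{System Model}
A state $x(t)\in\R^m$ is observed by $n\ge2$ sensors:
\begin{equation}
\dd x=Ax\,\dd t+\dd w,\qquad \dd y_i=C_ix\,\dd t+\dd v_i,\quad y_i(0)=0 .
\end{equation}
Here $w$ is a Brownian motion with covariance $Qt$. The outputs are whitened, so that the $v_i$ are standard Brownian motions. All noises and $x(0)$ are independent. The total information is $S=\sum_iC_i'C_i$. Let $p=\operatorname{rank}S\ge1$ and write $S=C'C$ with $C\in\R^{p\times m}$. Since $\ker C\subset\ker C_i$, there are matrices $U_i$ with
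\begin{equation}
C_i=U_iC,\qquad \textstyle\sum_iU_i'U_i=I_p .
\end{equation}
The sensors are \emph{$\beta$-balanced} if $nC_i'C_i\le\beta S$ for all $i$, or equivalently $nU_i'U_i\le\beta I$. This does not require any pair $(A,C_i)$ to be detectable. They are \emph{identical} if $C_i=C/\sqrt n$. Networks of different sizes are compared at the same $S$, hence against the same benchmark.

\begin{assumption}\label{as:1}
The pair $(A,C)$ is detectable and $(A,Q^{1/2})$ is controllable. Moreover $x(0)\sim\mathcal N(0,P)$, where $P>0$ is the stabilizing solution of $AP+PA'+Q-PSP=0$.
\end{assumption}

Assumption \ref{as:1} holds throughout, and $A$ may be unstable. Put $G=PC'$, $F=A-GC$ and $T_0(t)=e^{Ft}G$. Then $G$ has rank $p$ and $F$ is Hurwitz. The centralized Kalman--Bucy estimate is
\begin{equation}
\hat x^c(t)=\sum_j\int_0^tT_0(t-s)U_j'\,\dd y_j(s).
\end{equation}
Its error covariance is $P$. It obeys $\dd\hat x^c=A\hat x^c\dd t+G\,\dd\nu$, where the innovation $\dd\nu=\sum_jU_j'\dd y_j-C\hat x^c\dd t$ is a standard Brownian motion. Let $d$ be the dimension of the reachable subspace of $(A,G)$, which is also that of $(F,G)$. Thus $p\le d\le m$, and $d$ is the minimal order of the centralized filter.

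\subsection{Graph Preliminaries and Randomized Gossip}
Each pair $\{i,j\}$ makes contact at the points of a Poisson process of rate $\gamma_{ij}=\gamma_{ji}\ge0$. These processes are independent of each other and of the signals. This includes the asynchronous model of \cite{Boyd2006}. Node $i$ has rate $\mu_i=\sum_{j\ne i}\gamma_{ij}$. The Laplacian
\[
L=\sum_{i<j}\gamma_{ij}(e_i-e_j)(e_i-e_j)'
\]
has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$. Rates are constant unless we call them \emph{switching}, which means deterministic and piecewise constant in time.

For an integer $k\ge0$ we always write $q=2k+1$. Define $\tau_k=\tau_k(L)$ by
\begin{equation}\label{eq:tau}
\sum_{j=2}^n\Big(1+\frac{\tau_k\lambda_j}{q}\Big)^{-q}=\frac12 ,
\end{equation}
with $\tau_k=\infty$ if $\lambda_2=0$. As $k$ grows, $\tau_k$ decreases to the mixing time $\tau_\infty$ defined by $\sum_{j\ge2}e^{-\tau_\infty\lambda_j}=1/2$. In particular
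\begin{equation}\label{eq:gap}
\tau_k\ge(\ln 2)/\lambda_2 .
\end{equation}
Hence, for fixed $k$, $\tau_k$ is comparable to $(\sum_{j\ge2}\lambda_j^{-q})^{1/q}$. For $k=0$ this is the Kirchhoff index divided by $n$.

Pairwise averaging applies the projection $W_{ij}=I-(e_i-e_j)(e_i-e_j)'/2$. Let $\Phi(t,s)$ be the product of these matrices over the contacts in $(s,t]$, latest on the left. Put $\varphi(t,s)=\E\|\Phi(t,s)-\Pi\|_F^2$.

\begin{lemma}\label{lem:gossip}
Let $r=t-s>0$. For switching rates and every $\xi\in\R^n$,
\begin{align}
\E|(\Phi(t,s)-\Pi)\xi|^2&\le e^{-\frac12\int_s^t\lambda_2(u)\dd u}\,|\xi|^2,\label{eq:op}\\
\varphi(t,s)&\le\frac1r\int_s^t\sum_{j\ge2}e^{-r\lambda_j(u)/2}\,\dd u .\label{eq:frob}
\end{align}
For constant rates, $\varphi(t,s)\ge\sum_{j\ge2}e^{-r\lambda_j}$. If $L=\lambda(I-\Pi)$, then $\varphi(t,s)=(n-1)e^{-r\lambda/2}$.
\end{lemma}
\begin{IEEEproof}
Everything except \eqref{eq:frob} is standard \cite{Aldous2012,Caputo2022}. With $\xi_t=(\Phi(t,s)-\Pi)\xi$ we have $\frac{\dd}{\dd t}\E|\xi_t|^2=-\frac12\E\,\xi_t'L\xi_t$. This gives \eqref{eq:op} and the last claim. The lower bound follows from $\E\Phi(t,s)=e^{-rL/2}$ and Jensen's inequality.

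Inequality \eqref{eq:frob} is a matrix analogue of the bound on numbers of walks by degree powers \cite{Fiol2009}. Restrict all matrices to $\mathbf 1^\perp$. Divide $(s,t]$ into $K$ equal slots with endpoints $u_l$, where $K$ is large. Let $X_1,\dots,X_K$ be independent, with $X_l=W_{ij}$ with probability $r\gamma_{ij}(u_l)/K$ and $X_l=I$ otherwise. Put
\[
\mathcal T_l(Y)=\E X_lYX_l,\qquad \bar W_l=\E X_l^2=I-rL(u_l)/(2K).
\]
Stack the values of $X_l$, weighted by the square roots of their probabilities, into a block column $V$. Then $\mathcal T_l(Y)=V'(I\otimes Y)V$ and $V'V=\bar W_l$. Write $\|\cdot\|_{(b)}$ for the Schatten $b$-norm. H\"older's inequality gives, for every complex $Y$,
\[
\|\mathcal T_l(Y)\|_{(K)}\le\|\bar W_l\|_{(K)}\|Y\|_{(\infty)}.
\]
The map $\mathcal T_l$ is self-adjoint for the trace pairing. By duality, $\|\mathcal T_l(Y)\|_{(1)}\le\|\bar W_l\|_{(K)}\|Y\|_{(K/(K-1))}$. Riesz--Thorin interpolation for Schatten classes \cite[Ch.~2]{Simon2005} between these two bounds yields
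\[
\|\mathcal T_l(Y)\|_{(K/l)}\le\|\bar W_l\|_{(K)}\|Y\|_{(K/(l-1))},\qquad 1\le l\le K,
\]
where $K/0=\infty$. Chaining these and using the arithmetic--geometric mean inequality,
\[
\E\|X_K\cdots X_1\|_F^2=\|\mathcal T_K\cdots\mathcal T_1(I)\|_{(1)}\le\prod_l\big(\Tr\bar W_l^K\big)^{1/K}\le\frac1K\sum_l\Tr\bar W_l^K .
\]
The maps $\mathcal T_l$ are the Euler steps of the linear differential equation for $\E\Phi\Phi'$. Letting $K\to\infty$ gives \eqref{eq:frob}.
\end{IEEEproof}

\subsection{Estimation Algorithms}
We say that $(j,s)$ \emph{reaches} $(i,t)$, where $s\le t$, if $i=j$ or a chain of contacts at increasing times in $(s,t]$ leads from $j$ to $i$. We use three nested classes of algorithms.

In a \emph{protocol}, the estimate $\hat x_i(t)$ is any function of the contact history, of independent auxiliary randomness, and of the paths $y_j|_{[0,s]}$ for which $(j,s)$ reaches $(i,t)$. Memory and message length are unrestricted.

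In a \emph{linear filter of order $N$}, defined for identical sensors, every node holds $z_i\in\R^N$ and runs the same system between contacts:
\begin{equation}
\dd z_i=Zz_i\,\dd t+B\,\dd y_i,\qquad z_i(0)=0,\qquad \hat x_i=Dz_i .
\end{equation}
At a contact, the two nodes are put in uniformly random order. Their stacked state is then multiplied by a $2N\times2N$ matrix, drawn independently from a fixed distribution on a finite set. This allows private variables, partial or one-way exchanges, swaps and over-relaxation. All the matrices may be tuned to the system, to $n$ and to the rates.

An \emph{averaging filter} is a linear filter in which a contact replaces both $z_i$ and $z_j$ by $(z_i+z_j)/2$. This is the exchange rule of \cite{Qin2018}.

Performance is measured by the excess error
\begin{equation}
J=\limsup_{t_1\to\infty}\frac1{nt_1}\int_0^{t_1}\sum_i\E|x-\hat x_i|^2\,\dd t-\Tr P .
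\end{equation}
Put $\tilde x_i=\hat x_i-\hat x^c$. Since $\hat x^c$ is the conditional mean given all the data, $\E|x-\hat x_i|^2=\Tr P+\E|\tilde x_i|^2$. Hence
\begin{equation}\label{eq:norm}
J=\limsup_{t_1\to\infty}\nn{\tilde x}^2,\qquad\text{where}\quad \nn{f}^2=\frac1{nt_1}\int_0^{t_1}\sum_i\E|f_i|^2\dd t .
\end{equation}
In this norm, a process without a node index is regarded as the same at every node.

\subsection{Problems of Interest}
\begin{enumerate}
\item What is the least $J$ for a given network and a given filter order?
\item Can another linear exchange rule do much better than averaging?
\item Which rates should be used under power budgets, and what could unrestricted protocols achieve?
\end{enumerate}

\section{Gossip based Kalman Filtering with a Prescribed Order}\label{sec:main}
\subsection{The Cascade Filter and Its Performance}
To imitate the centralized filter, a node must weight its own innovation by $n$. If that term enters the estimate directly, the node carries its own amplified noise until gossip spreads it out. Algorithm \ref{alg} first sends the innovation through $k$ gossiped stages, whose total mean delay is $\theta$.

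\begin{algorithm}[htbp]
\caption{Cascade gossip filter at node $i$}\label{alg}
1: \textbf{Initialization}: choose $k\ge0$ and $\theta>0$, and put $a=k/\theta$. Set $\hat x_i=0$ and $\xi_i^1=\dots=\xi_i^k=0\in\R^p$.\\
2: Form the local innovation $\dd\iota_i=nU_i'(\dd y_i-C_i\hat x_i\,\dd t)$.\\
3: Between contacts, if $k\ge1$, run
\[
\dd\xi_i^1=a(\dd\iota_i-\xi_i^1\dd t),\qquad
\dd\xi_i^l=a(\xi_i^{l-1}-\xi_i^l)\dd t\quad(2\le l\le k),\qquad
\dd\hat x_i=(A\hat x_i+G\xi_i^k)\dd t .
\]
If $k=0$, run $\dd\hat x_i=A\hat x_i\dd t+G\,\dd\iota_i$.\\
4: At a contact, average $\hat x_i$ and every $\xi_i^l$ with the partner's values.
\end{algorithm}

The estimate stays in the reachable subspace of $(A,G)$, so each node needs $d+kp$ real variables. For identical sensors, Algorithm \ref{alg} is an averaging filter of that order. For $k=0$ its local gain is $nPC_i'$, as in \cite{Battilotti2020}.

A bar denotes the average over the nodes. Let $b=a^{-1}\sum_{l=1}^k\bar\xi^l$ be the innovation still held in the cascade, and define
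\begin{equation}
\mathcal M=\sup_t\sum_{j\ge2}\frac1{\lambda_j(t)}\Big(1+\frac{\lambda_j(t)}{16a}\Big)^{-2k}.
\end{equation}
For $k=0$ we set $b=0$ and read the power as $1$.

\begin{lemma}\label{lem:cascade}
Let the sensors be $\beta$-balanced, and allow switching rates. There is $\theta_*\in(0,1]$, depending only on $(A,Q,S,\beta)$, with the following property. If $\theta\le\theta_*$ and $\lambda_2(t)\ge1/\theta$ for all $t$, then for every $k$ and $t_1$,
\begin{equation}
\nn{\tilde x}\le c\big(\sqrt\theta+\sqrt{\mathcal M}\big),\qquad \nn{\tilde x+Gb}\le c\big(\theta+\sqrt{\mathcal M}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Averaging does not increase Euclidean norms, so all the norms below are finite by Gronwall's inequality. Let $\rho$ be a sum of $k$ independent exponential variables of rate $a$. Put $H(r)=\Pr(\rho\le r)$ and $H^c=1-H$, so that $\int_0^\infty H^c\le\theta$. Write
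\[
\tilde x_i=\Delta_i+\omega-Gb,\qquad \Delta_i=\hat x_i-\bar{\hat x},\qquad \omega=\bar{\hat x}+Gb-\hat x^c .
\]
We also have
\begin{equation}\label{eq:iota}
\dd\iota_i=nU_i'\dd v_i+u_i\,\dd t,\qquad u_i=nU_i'U_iC(x-\hat x_i),\qquad \nn{u}\le c(1+\nn{\tilde x}).
\end{equation}

\emph{Disagreement.} All variables are averaged by the same matrices. Regarding $\iota$ as an input, we therefore obtain
\[
\Delta(t)=\int_0^t\big[(\Phi(t,s)-\Pi)\otimes\Gamma(t-s)\big]\dd\iota(s),\qquad \Gamma(r)=\E\big[e^{A(r-\rho)}G\,1_{\{\rho\le r\}}\big].
\]
The stochastic integral is taken conditionally on the contacts. Note that $\|\Gamma(r)\|_F\le ce^{\|A\|r}H(r)$. We require $8\|A\|\theta_*\le1$, so that $\lambda_2(t)\ge8\|A\|$.

For $\lambda\ge8\|A\|$ with $\lambda>0$, Chernoff's bound gives $H(r)\le e^{\lambda r/16}(1+\lambda/(16a))^{-k}$. Consequently
\begin{equation}\label{eq:chernoff}
\int_0^\infty\|\Gamma(r)\|_F^2e^{-\lambda r/2}\dd r\le\frac c\lambda\Big(1+\frac\lambda{16a}\Big)^{-2k}.
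\end{equation}
By the It\^o isometry and balancedness, the part of $\Delta(t)$ driven by the terms $nU_i'\dd v_i$ has mean square per node at most $\beta\int_0^t\varphi(t,t-r)\|\Gamma(r)\|_F^2\dd r$. Insert \eqref{eq:frob} and average over $t\in[0,t_1]$. For fixed $r$, a given instant lies in $[t-r,t]$ for a set of $t$ of length at most $r$. So by \eqref{eq:chernoff} the time average is at most $c\mathcal M$.

For the part driven by $u$, note that $u(s)$ is independent of $\Phi(t,s)$. By \eqref{eq:op} and Minkowski's inequality, its norm is at most
\[
c\,\nn u\int_0^\infty e^{-r/(4\theta)+\|A\|r}\dd r\le c\,\theta\,\nn u .
\]
Together these give
\begin{equation}\label{eq:Delta}
\nn\Delta\le c\big(\sqrt{\mathcal M}+\theta+\theta\nn{\tilde x}\big).
\end{equation}

\emph{Network average.} Contacts preserve averages, and $\dd\bar\iota=\dd\nu-\zeta\,\dd t$ with $\zeta=\sum_iU_i'U_iC\tilde x_i$. Here $\nn\zeta\le c\nn{\tilde x}$. Solving the cascade gives
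\[
b=b_0-H^c*\zeta,\qquad b_0(t)=\int_0^tH^c(t-s)\,\dd\nu(s).
\]
Hence $\nn{b_0}\le\sqrt{p\theta}$ and $\nn{b-b_0}\le c\theta\nn{\tilde x}$.

Summing the equations of the algorithm gives $\dd(\bar{\hat x}+Gb)=A\bar{\hat x}\,\dd t+G\,\dd\bar\iota$. Subtracting the equation of $\hat x^c$,
\[
\dot\omega=F\omega-FGb-G\sum_iU_i'U_iC\Delta_i,\qquad\omega(0)=0 .
\]
The contribution of $b_0$ to $\omega$ is a Wiener integral with kernel $-(FT_0)*H^c$. By Young's inequality this kernel has $L^2$ norm at most $c\theta$. Since $F$ is Hurwitz, it follows that $\nn\omega\le c(\theta+\theta\nn{\tilde x}+\nn\Delta)$. With \eqref{eq:Delta},
\[
\nn{\tilde x+Gb}\le c\big(\sqrt{\mathcal M}+\theta+\theta\nn{\tilde x}\big),\qquad
\nn{\tilde x}\le c\big(\sqrt{\mathcal M}+\sqrt\theta+\theta\nn{\tilde x}\big).
\]
Choose $\theta_*$ so that $c\theta_*\le1/2$ in the second inequality. Both claims follow.
\end{IEEEproof}

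\begin{theorem}\label{thm:upper}
Let the sensors be $\beta$-balanced. There are $\tau_*\in(0,1]$ and $c_2$, depending only on $(A,Q,S,\beta)$, such that the following holds for all $n\ge2$ and $k\ge0$. If the rates are constant or switching and $\tau_k(L(t))\le\tau\le\tau_*$ for all $t$, then Algorithm \ref{alg} with $\theta=8\tau$ satisfies
\[
J\le c_2\,\tau .
\]
\end{theorem}
\begin{IEEEproof}
Take $\tau_*=\theta_*/8$. By \eqref{eq:gap}, $1/\lambda_j\le3\tau/2\le\theta$ for $j\ge2$, so Lemma \ref{lem:cascade} applies. If $k\ge1$, then $\lambda_j/(16a)=\tau\lambda_j/(2k)\ge\tau\lambda_j/q$. So for every $k\ge0$, the $j$th term in $\mathcal M$ is at most
\[
\lambda_j^{-1}(1+\tau\lambda_j/q)^{1-q}\le(\lambda_j^{-1}+\tau)(1+\tau\lambda_j/q)^{-q}.
\]
By \eqref{eq:tau}, $\mathcal M\le2\tau$. Now use Lemma \ref{lem:cascade} and \eqref{eq:norm}.
\end{IEEEproof}

\subsection{Lower Bounds for All Filters of a Given Order}
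Suppose that, given the contacts and the auxiliary randomness, an estimate has the form $\hat x_i(t)=\sum_j\int_0^tK_{ij}(t,s)\dd y_j(s)$. The measurement noises are independent of $x$. Keeping only their contribution gives
\begin{equation}\label{eq:kernel}
\E|\tilde x_i(t)|^2\ge\sum_j\int_0^t\E\|K_{ij}(t,s)-T_0(t-s)U_j'\|_F^2\,\dd s .
\end{equation}
The next lemma turns this into a condition on a single impulse response.

\begin{lemma}\label{lem:reduce}
Let the sensors be identical. Consider either (i) an averaging filter of order $N$, or (ii) a linear filter of order $N$ on a network with $\mu_i=\mu$ for all $i$. Put $\lambda_j^\circ=\lambda_j$ in case (i) and $\lambda_j^\circ=2\mu$ in case (ii). Then there is an $m\times p$ impulse response $T$ with a realization of order $N$ such that
\begin{equation}\label{eq:reduce}
J\ge\int_0^\infty\Big(\|T(r)-T_0(r)\|_F^2+\|T(r)\|_F^2\sum_{j=2}^ne^{-\lambda_j^\circ r}\Big)\dd r .
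\end{equation}
In case (i) the sum may be replaced by $\varphi(r,0)$.
\end{lemma}
\begin{IEEEproof}
The law of $K_{ij}(t,s)$ depends only on $t-s$. Put $\Psi_{ij}(r)=K_{ij}(r,0)/\sqrt n$ and $T=\frac1n\sum_{i,j}\E\Psi_{ij}$. Average \eqref{eq:kernel} over $i$ and let $t\to\infty$:
\[
J\ge\int_0^\infty\sum_{i,j}\E\|\Psi_{ij}-T_0/n\|_F^2\,\dd r
=\int_0^\infty\Big(\|T-T_0\|_F^2+\sum_{i,j}\E\|\Psi_{ij}\|_F^2-\|T\|_F^2\Big)\dd r .
\]
In case (i), $T(r)=De^{Zr}B/\sqrt n$ and $\Psi_{ij}(r)=\Phi_{ij}(r,0)T(r)$. The last two terms then add up to $\varphi(r,0)\|T\|_F^2$, and Lemma \ref{lem:gossip} applies.

In case (ii), a contact with $j$ changes $z_i$ on average to $M_1z_i+M_2z_j$, for fixed matrices $M_1,M_2$. Start all nodes in the same state with no input. Their expected states then remain equal, because the node rates are equal. Therefore
\[
T(r)=De^{(Z+\mu(M_1+M_2-I))r}B/\sqrt n .
\]
Let $\mathcal R_j(r)$ be the set of nodes $i$ such that $(j,0)$ reaches $(i,r)$, and let $R(r)=\frac1n\sum_j\E|\mathcal R_j(r)|$. Since $\Psi_{ij}=0$ for $i\notin\mathcal R_j$, the Cauchy--Schwarz inequality gives $\sum_{i,j}\E\|\Psi_{ij}\|_F^2\ge(n/R)\|T\|_F^2$.

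A reached set of size $h$ grows at rate at most $\mu\min(h,n-h)\le2\mu h(1-h/n)$. By concavity, $\dot R\le2\mu R(1-R/n)$, and $R(0)=1$. Hence $n/R(r)-1\ge(n-1)e^{-2\mu r}$.
\end{IEEEproof}

By \eqref{eq:reduce}, an accurate filter has a response that starts out very flat and then rises quickly to $T_0$. The following lemma shows how far a given order permits this. Its constants do not depend on $k$.

\begin{lemma}\label{lem:flat}
There are $\varepsilon_0,c_0>0$, depending only on $(A,Q,S)$, with the following property. Let $T$ have a realization of order at most $d+kp$, and let $\int_0^\infty\|T-T_0\|_F^2\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$. Then for every $\lambda\ge0$,
\begin{equation}\label{eq:flat}
\mathcal I(\lambda):=\int_0^\infty\|T(r)\|_F^2e^{-\lambda r}\dd r\ \ge\ 2\varepsilon\Big(1+\frac{c_0\varepsilon\lambda}{q}\Big)^{-q}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
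Put $y=\varepsilon\lambda/q$, and first let $y\le1$. Since $T_0(0)=G\ne0$, there is $c_3$ such that $\int_0^{c_3\varepsilon}\|T_0\|_F^2\ge9\varepsilon$ for small $\varepsilon$. Then $\int_0^{c_3\varepsilon}\|T\|_F^2\ge4\varepsilon$. By convexity of the exponential,
\[
\mathcal I(\lambda)\ge4\varepsilon e^{-c_3qy}\ge4\varepsilon(1+e^{c_3}y)^{-q}.
\]

Now let $y\ge1$. Since $T\in L^2$, a minimal realization of $T$ is Hurwitz. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:close}
\|\widehat T(s)-\widehat T_0(s)\|\le\sqrt{\varepsilon/(2\re s)}\qquad(\re s>0).
\end{equation}

\emph{Step 1: a scalar function with $d-p$ zeros near $1$.} Choose coordinates on the reachable subspace in which
\[
G=\begin{bmatrix}0\\I_p\end{bmatrix},\qquad F=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}.
\]
The pair $(F_{11},F_{12})$ is controllable. Choose $Y$ such that all eigenvalues of $F_{11}+F_{12}Y$ equal $1$. Put $M=[-Y\ \ I_p]$, or $M=I_p$ if $d=p$, and extend $M$ linearly to $\R^m$. Then $MG=I$. Expanding the determinant of $\left[\begin{smallmatrix}sI-F&-G\\M&0\end{smallmatrix}\right]$ in these coordinates gives
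\[
\det\big(M\widehat T_0(s)\big)=(s-1)^{d-p}/\chi(s),
\]
where $\chi$ is the characteristic polynomial of $F$ on the reachable subspace.

Let $f(s)=\det(M\widehat T(s))$. The same block determinant, formed from a minimal realization of $T$, shows that $f$ is a polynomial divided by the characteristic polynomial of that realization. So $f$ has at most $d+kp$ poles, all in $\re s<0$, and it vanishes at infinity. By \eqref{eq:close} and Rouch\'e's theorem, $f$ has $d-p$ zeros in $|s-1|<1/2$ if $\varepsilon_0$ is small. Poles and zeros are counted with multiplicity.

\emph{Step 2: the size of $f$ at frequency $1/\varepsilon$.} Put $\eta=\kappa/\varepsilon$ with $0<\kappa\le1/2$. For $\re s>0$, both $\|\widehat T_0(s)\|$ and $\|s\widehat T_0(s)-G\|$ are at most $c/\re s$. Together with \eqref{eq:close}, this gives
\[
\|M\widehat T(s)\|\le c/\eta\quad(\re s\ge\eta),\qquad \|2\eta M\widehat T(2\eta)-I\|\le c/\eta+c\sqrt\kappa .
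\]
Fix $\kappa$, and then $\varepsilon_0$, so that the last bound is at most $1/2$ and $\eta\ge2$. Then, for some constant $c_4\ge1$,
\begin{equation}\label{eq:size}
|f(s)|\le c_4\eta^{-p}\quad(\re s\ge\eta),\qquad |f(2\eta)|\ge(4\eta)^{-p}.
\end{equation}
In particular $f\not\equiv0$, so $f$ has fewer than $d+kp$ zeros.

\emph{Step 3: reflection.} For each zero $z$ of $f$ with $\re z>\eta$, replace the factor $s-z$ by $s-z^*$, where $z^*=2\eta-\bar z$. Call the result $f_*$. Then $|f_*|=|f|$ on the line $\re s=\eta$, and $|f_*|\ge|f|$ to its right. By \eqref{eq:size} and the maximum principle,
\[
h(s)=\ln\big(c_4\eta^{-p}/|f_*(s)|\big)
\]
is nonnegative and harmonic in $\re s>\eta$, with $h(2\eta)\le\ln(4^pc_4)$. Put $s_1=(q+1)\eta$. Harnack's inequality in this half-plane gives $h(s_1)\le qh(2\eta)$. Thus
\begin{equation}\label{eq:harnack}
|f_*(s_1)|\ge c^q\eta^{-p}.
\end{equation}

\emph{Step 4: counting poles and zeros.} Let $s\ge s_1$ be real, and note that $s_1\ge4$. Every pole $\pi$ satisfies $|s-\pi|\le(s/s_1)|s_1-\pi|$. Every zero $z$ of $f_*$ has $\re z\le\eta$, so $|s-z|\ge|s_1-z|$. The $d-p$ zeros near $1$ were not reflected, and they satisfy the stronger bound
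\[
\frac{|s-z|}{|s_1-z|}\ge\frac{s-3/2}{s_1+3/2}\ge\frac{s}{3s_1}.
\]
They offset $d-p$ of the at most $d+kp$ poles. Therefore
\begin{equation}\label{eq:count}
|f_*(s)|\ge3^{-d}(s_1/s)^{(k+1)p}\,|f_*(s_1)| .
\end{equation}

\emph{Step 5: return to $f$.} Since $y\ge1$ and $\kappa\le1/2$, we have $\lambda\ge2q\eta\ge s_1$. The mean of $\ln|s-z|$ over the circle $|s-2\lambda|=\lambda$ is $\ln\max(\lambda,|2\lambda-z|)$. For poles and unreflected zeros this equals $\ln|2\lambda-z|$. For a reflected zero,
\[
|2\lambda-z^*|\le|2\lambda-z|+4\lambda\le5\max(\lambda,|2\lambda-z|).
\]
Hence some point $s$ of the circle has $|f(s)|\ge5^{-(d+kp)}|f_*(2\lambda)|$. At that point $\re s\ge\lambda$, so the Cauchy--Schwarz inequality gives $\|\widehat T(s)\|^2\le\mathcal I(\lambda)/\lambda$. Also $|f(s)|\le(\|M\|\,\|\widehat T(s)\|)^p$. Combining these facts with \eqref{eq:harnack}, \eqref{eq:count} and $d+kp\le dq$, we find
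\[
\mathcal I(\lambda)\ge c^q\frac{\lambda}{\eta^2}\Big(\frac{q\eta}{2\lambda}\Big)^{q+1}
=c^q\,\frac{q\varepsilon}{2\kappa}\Big(\frac{\kappa}{2y}\Big)^{q}\ge2\varepsilon\,(c_0y)^{-q}
\]
for a large enough constant $c_0$. Taking also $c_0\ge e^{c_3}$ proves \eqref{eq:flat}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let the sensors be identical. There is $c_1>0$, depending only on $(A,Q,S)$, such that the following hold for all $n\ge2$ and $k\ge0$.
\begin{itemize}
\item[(a)] On every network, every averaging filter of order at most $d+kp$ has
\[
J\ge c_1\min\{1,\tau_k(L)\}.
\]
\item[(b)] If $\mu_i=\mu>0$ for all $i$, every linear filter of order at most $d+kp$ has
\[
J\ge c_1\min\{1,\sigma_k(n)/\mu\},\qquad \sigma_k(n)=q\big((2n-2)^{1/q}-1\big).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix \ref{app:lower}.
\end{IEEEproof}

Theorems \ref{thm:upper} and \ref{thm:lower}(a) give the main result. For identical sensors and $\tau_k(L)\le\tau_*$,
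\begin{equation}\label{eq:law}
c_1\tau_k(L)\ \le\ \inf\{J:\ \text{averaging filters of order}\le d+kp\}\ \le\ c_2\tau_k(L).
\end{equation}

\begin{remark}
Suppose that $\mu_i=\mu$ and that the network is an expander, meaning $\lambda_2\ge g\mu$ for a fixed $g>0$. Then $\tau_k\le\sigma_k(n)/(g\mu)$. When this bound is at most $\tau_*$, the least excess over \emph{all} linear filters of order $d+kp$ is therefore $\Theta(\sigma_k(n)/\mu)$. For fixed $k$ this is $\Theta(n^{1/(2k+1)}/\mu)$. Moreover, $\sigma_k(n)=O(\ln n)$ holds exactly when $q=\Omega(\ln n)$. So as $n\to\infty$ and $\mu/\ln n\to\infty$, logarithmic order is necessary and sufficient for a linear filter to reach $J=O(\ln n/\mu)$.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower} uses the facts that the nodes are identical, linear and time invariant. It does not cover algorithms with clocks or assigned roles, for which we prove only Theorem \ref{thm:exact}(a). On poorly connected graphs we do not claim that averaging is the best linear rule.
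\end{remark}

\section{Optimal Gossip under Limited Power}\label{sec:power}
Fix $k$ and a connected graph of usable links. A contact between $i$ and $j$ costs node $i$ an energy $c_{ij}>0$, which may depend on $k$. Node $i$ has a power budget $\delta_i>0$. The following is the rate-design counterpart of the budgeted problem in \cite{Qin2018}, with the true excess error as its objective.

\begin{problem}\label{pr:true}
For identical sensors, minimize $J$ over averaging filters of order at most $d+kp$ and over rates on the usable links, subject to $\sum_jc_{ij}\gamma_{ij}\le\delta_i$ for all $i$.
\end{problem}

Let $L(\alpha)$ be the Laplacian of weights $\alpha_{ij}=\alpha_{ji}\ge0$ on the usable links.

\begin{problem}\label{pr:convex}
Minimize $\tau$ over $(\tau,\alpha)$ subject to
\[
\Tr\big(I+L(\alpha)/q\big)^{-q}\le\tfrac32,\qquad \sum_jc_{ij}\alpha_{ij}\le\tau\delta_i\quad(i=1,\dots,n).
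\]
\end{problem}

This program is convex, because the trace of a convex function of a symmetric matrix is convex. It does not involve the system matrices. For $k=0$ it is a close relative of effective resistance minimization \cite{Ghosh2008}.

\begin{theorem}\label{thm:design}
Let $(\tau^\circ,\alpha^\circ)$ solve Problem \ref{pr:convex}, and suppose that $\tau^\circ\le\tau_*$. Then the rates $\alpha^\circ/\tau^\circ$, together with Algorithm \ref{alg} for $\theta=8\tau^\circ$, are feasible for Problem \ref{pr:true}. Their excess error is at most $c_2/c_1$ times its infimum.
\end{theorem}
\begin{IEEEproof}
Under the substitution $\alpha=\tau\gamma$, the constraints say that $\tau_k(L(\gamma))\le\tau$ and that $\gamma$ meets the budgets. So $\tau^\circ$ is the least feasible value of $\tau_k$. By Theorem \ref{thm:lower}(a), every feasible design has $J\ge c_1\tau^\circ$. By Theorem \ref{thm:upper}, the stated design has $J\le c_2\tau^\circ$.
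\end{IEEEproof}

We next remove the restrictions on the graph and on the algorithm, and charge only for contacts. The relevant time scale is $\ln n/\mu$, the typical time for a rumor to pass between two given nodes of the complete graph \cite{Janson1999}. Bounding a filter by all the data that could have reached it is a standard device \cite{Gupta2009}, and nonlinear gossip is known to estimate sums on the time scale of rumor spreading \cite{Mosk2008}. The next theorem shows that a linear time-invariant filter meets the bound with the exact constant. In some of its stages, two nodes \emph{add} their values at a contact, and a steady decay between contacts compensates for the growth.

\begin{theorem}\label{thm:exact}
Fix $(A,Q,S)$ and $\beta$, and let the sensors be $\beta$-balanced. Let $n\to\infty$ and $\mu=\mu(n)$ with $\ell=\ln n/\mu\to0$.
\begin{itemize}
\item[(a)] Uniformly over all rates with $\max_i\mu_i\le\mu$ and all protocols, $J\ge(1-o(1))\Tr(PSP)\,\ell$.
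\item[(b)] On the complete graph with $\gamma_{ij}=\mu/(n-1)$, a protocol with linear time-invariant updates and $O(\ln^2n)$ variables per node achieves $J=(1+o(1))\Tr(PSP)\,\ell$. For identical sensors it is a linear filter in the sense of Section \ref{sec:setup}.
\item[(c)] On that graph, for identical sensors, the infimum of $J$ over averaging filters of all orders is $(2+o(1))\Tr(PSP)\,\ell$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Appendix \ref{app:exact} contains the construction and its analysis.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
\begin{example}
Let $m=1$, $A=0$ and $Q=S=1$, so that $P=1$. Take identical sensors on the complete graph, where $\lambda_j=\lambda=\mu n/(n-1)$ for $j\ge2$. For the averaging filter $\dd\hat x_i=g(\sqrt n\,\dd y_i-\hat x_i\dd t)$ with $g>0$, Lemma \ref{lem:gossip} gives
\[
J=\frac{(g-1)^2}{2g}+\frac{(n-1)g^2}{2g+\lambda/2}.
\]
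A node working alone would use $g=n^{-1/2}$ and have error $\sqrt n$. With that gain, the error stays above $\sqrt n/2$ however fast the nodes gossip. A small excess requires $g\approx1$, and then $J\approx2n/\mu$. This agrees with \eqref{eq:law} for $k=0$.

For $n=10^4$, the values of $\mu\tau_k$ at $k=0,1,2,5,\infty$ are approximately $20000$, $78$, $31$, $16$ and $9.9$. Most of the improvement in $\tau_k$ comes from the first extra stage.
\end{example}

\begin{example}
Let each node divide its rate $\mu$ equally among its neighbors. The standard Laplacian spectra give the following orders of $\mu\tau_k$.
\begin{center}
\begin{tabular}{l|cccc}
network & $k=0$ & $k=1$ & $k=2$ & $k\ge\ln n$\\\hline
ring & $n^2$ & $n^2$ & $n^2$ & $n^2$\\
square torus & $n\ln n$ & $n$ & $n$ & $n$\\
cubic torus & $n$ & $n^{2/3}$ & $n^{2/3}$ & $n^{2/3}$\\
expander & $n$ & $n^{1/3}$ & $n^{1/5}$ & $\ln n$
\end{tabular}
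\end{center}
For averaging filters, extra order gains only a constant factor on the ring. On the two tori, one extra stage is enough up to constants. On an expander, every additional stage improves the exponent. In particular, the spectral gap alone does not determine the accuracy of a filter of low order.
\end{example}

\section{Conclusions}
For identical time-invariant nodes that gossip by averaging, the least excess error at order $d+kp$ is $\tau_k(L)$ up to constants of the system, provided $\tau_k(L)$ is small enough. On expanders with equal node rates, the same is true of all linear exchange rules. The law reduces rate design under power budgets to a convex program, up to a constant factor. On large complete graphs with fast gossip, a linear filter is asymptotically optimal among all protocols, and averaging loses a factor of two. It remains open to find the law for general linear rules on poorly connected graphs, and to treat sampled measurements and quantized messages.

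\appendices
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
If $J\ge\varepsilon_0$, both claims hold for any $c_1\le\varepsilon_0$. Otherwise take any $\varepsilon\in(J,\varepsilon_0]$, and let $T$ be given by Lemma \ref{lem:reduce}. By \eqref{eq:reduce}, $\int_0^\infty\|T-T_0\|_F^2\le\varepsilon$ and $\sum_{j\ge2}\mathcal I(\lambda_j^\circ)\le\varepsilon$. Lemma \ref{lem:flat} now gives
\[
\sum_{j=2}^n\Big(1+\frac{c_0\varepsilon\lambda_j^\circ}{q}\Big)^{-q}\le\frac12 .
\]
In case (a), $\lambda_j^\circ=\lambda_j$, and this says that $c_0\varepsilon\ge\tau_k(L)$. In case (b), $\lambda_j^\circ=2\mu$, and it says that $c_0\varepsilon\ge\sigma_k(n)/(2\mu)$. Let $\varepsilon\downarrow J$ and take $c_1=\min\{\varepsilon_0,1/(2c_0)\}$.

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Since $\ell\to0$, we have $\|T_0(r)\|_F^2\to\|G\|_F^2=\Tr(PSP)$ uniformly for $0\le r\le2\ell$. On the complete graph, $L=\lambda(I-\Pi)$ with $\lambda=\mu n/(n-1)$.

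\emph{Part (a).} Condition on the contacts and the auxiliary randomness. The best estimate at node $i$ is the conditional mean given the data that have reached it. By Gaussianity it has the linear form assumed in \eqref{eq:kernel}, with $K_{ij}(t,s)=0$ unless $(j,s)$ reaches $(i,t)$. The reached set $\mathcal R_j$ grows at rate at most $\mu|\mathcal R_j|$, so $\E|\mathcal R_j(r)|\le e^{\mu r}$. Keep only the terms of \eqref{eq:kernel} that come from unreached data. Using $\sum_jU_j'U_j=I$,
\[
J\ge\int_0^\infty\sum_j\Big(1-\frac{\E|\mathcal R_j(r)|}{n}\Big)\|T_0(r)U_j'\|_F^2\,\dd r
\ge\int_0^\ell\Big(1-\frac{e^{\mu r}}n\Big)\|T_0(r)\|_F^2\,\dd r .
\]
The claim follows because $\int_0^\ell(1-e^{\mu r}/n)\dd r\ge\ell(1-1/\ln n)$.

\emph{Lower bound in (c).} Here $\varphi(r):=\varphi(r,0)=(n-1)e^{-\lambda r/2}$. Minimizing the integrand of Lemma \ref{lem:reduce} over $T(r)$ gives $J\ge\int_0^\infty\|T_0\|_F^2\,\varphi/(1+\varphi)\,\dd r$. Since $\varphi(2\ell)\le1$,
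\[
\int_0^{2\ell}\frac{\varphi}{1+\varphi}\,\dd r=\frac2\lambda\ln\frac{n}{1+\varphi(2\ell)}\ge\frac2\lambda\ln\frac n2=(2-o(1))\ell .
\]

\emph{Construction for (b) and (c).} Put $\Lambda=\ln n$. Run Algorithm \ref{alg} with $k=\lceil9\Lambda^2\rceil$ and $a=\mu\Lambda$, so that $\theta=(9+o(1))\ell$. For large $n$, Lemma \ref{lem:cascade} applies with
\[
\mathcal M\le\frac n\mu\Big(1+\frac1{16\Lambda}\Big)^{-18\Lambda^2}=O(n^{-1/8}/\mu)=o(\ell).
\]
Thus, uniformly in $t_1$,
\begin{equation}\label{eq:base}
\nn{\tilde x+Gb}=o(\sqrt\ell),\qquad \nn u=O(1).
\end{equation}
It remains to give every node an estimate of $b$.

Each node runs a second cascade $\psi_i^1,\dots,\psi_i^k$, with the same equations and the same input $\iota_i$ as the first. Fix $1\le k_1\le k_2<k$. The stages with $k_1<l\le k_2$ are \emph{additive}: they have the extra drift $-\mu\psi_i^l$, and a contact replaces both $\psi_i^l$ and $\psi_j^l$ by $\psi_i^l+\psi_j^l$. All other stages are averaged. The node reports
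\[
\hat x_i+G\hat b_i,\qquad \hat b_i=a^{-1}\sum_{l>k_2}\psi_i^l .
\]
This correction is not fed back, so \eqref{eq:base} remains valid. Each node stores $d+2kp=O(\ln^2n)$ variables.

\emph{Error of the correction.} Let $\rho_1\le\rho_2<\rho_3$ be the points numbered $k_1$, $k_2$ and $k$ of an auxiliary Poisson process of rate $a$. Let $\Phi^\rho(t,s)$ be the network transition matrix of a scalar variable that follows the additive rule, including its decay, during $(s+\rho_1,s+\rho_2]$ and is averaged at all other times. Variation of constants, applied one stage at a time, shows that the kernel from $\dd\iota(s)$ to $\hat b(t)$ is
\[
\E_\rho\big[\Phi^\rho(t,s)1_{\{\rho_2\le t-s<\rho_3\}}\big]\otimes I_p ,
\]
where $\E_\rho$ averages over the auxiliary process only. The kernel from $\dd\iota(s)$ to $\mathbf 1\otimes b(t)$ is $\Pr(\rho_3>t-s)\,\Pi\otimes I_p$. So $\hat b-\mathbf 1\otimes b$ has the kernel
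\[
\big(\Upsilon(t,s)-\Pr(\rho_2>t-s)\,\Pi\big)\otimes I_p,\qquad
\Upsilon(t,s)=\E_\rho\big[(\Phi^\rho(t,s)-\Pi)1_{\{\rho_2\le t-s<\rho_3\}}\big].
\]
Define $\mathcal V=\E\int_{\rho_2}^{\rho_3}\|\Phi^\rho(r,0)-\Pi\|_F^2\,\dd r$. By the Cauchy--Schwarz inequality,
\[
\E\|\Upsilon(r,0)\|_F^2\le\Pr(\rho_3>r)\,\E\big[\|\Phi^\rho(r,0)-\Pi\|_F^21_{\{\rho_2\le r<\rho_3\}}\big].
\]
Hence $\int_0^\infty\E\|\Upsilon(r,0)\|_F^2\dd r\le\mathcal V$ and $\int_0^\infty(\E\|\Upsilon(r,0)\|_F^2)^{1/2}\dd r\le\sqrt{\theta\mathcal V}$.

Split $\dd\iota$ as in \eqref{eq:iota}. Apply the It\^o isometry to the noise term, using $\sum_jU_j'U_j=I$ for the part of the kernel that is a multiple of $\Pi$. Apply Minkowski's inequality to the drift term, using the independence of $u(s)$ and $\Upsilon(t,s)$. This gives
\begin{equation}\label{eq:corr}
\nn{G(\hat b-b)}\le\|G\|_F\big(\sqrt{\E\rho_2}+\sqrt{\beta\mathcal V}\big)+c\big(\E\rho_2+\sqrt{\theta\mathcal V}\big)\nn u .
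\end{equation}
The reported estimate differs from $\hat x^c$ by $(\tilde x_i+Gb)+G(\hat b_i-b)$, and $\E\rho_2=k_2/a=O(\ell)$. So \eqref{eq:base} and \eqref{eq:corr} show that
\begin{equation}\label{eq:final}
\mathcal V=o(\ell)\quad\Longrightarrow\quad J\le\Tr(PSP)\,k_2/a+o(\ell).
\end{equation}

\emph{Upper bound in (c).} Take $k_1=k_2=\lceil2\Lambda^2\rceil$, so that no stage is additive. By Lemma \ref{lem:gossip},
\[
\mathcal V\le\frac{2n}\mu\,\E e^{-\mu\rho_2/2}=\frac{2n}\mu\Big(1+\frac1{2\Lambda}\Big)^{-k_2}=O(1/\mu)=o(\ell).
\]
Since $k_2/a=(2+o(1))\ell$, \eqref{eq:final} completes the proof of (c).

\emph{Part (b).} Take $k_1=\lceil\Lambda^{3/2}\rceil$ and $k_2=k_1+\lceil\Lambda^2\rceil$, so that $k_2/a=(1+o(1))\ell$. Condition on the auxiliary process. By symmetry, $X=\E\,\Phi^\rho(r,0)\Phi^\rho(r,0)'$ has the form $X_\parallel\Pi+X_\perp(I-\Pi)$ with $X_\parallel,X_\perp\ge0$. The mean of $\Phi^\rho$ has generator $-L/2$ under averaging and $-L$ under the additive rule. Hence $\E\Phi^\rho\mathbf 1=\mathbf 1$ and
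\[
\E\|\Phi^\rho-\Pi\|_F^2=X_\parallel-1+(n-1)X_\perp .
\]

Under averaging, $X_\parallel$ is constant and $X_\perp$ decays at rate $\lambda/2\ge\mu/2$. Under the additive rule, a contact applies $I+B_{ij}$ with $B_{ij}=e_ie_j'+e_je_i'$. Since $\sum_{i<j}\gamma_{ij}B_{ij}=\mu I-L$,
\[
\dot X=-LX-XL+\sum_{i<j}\gamma_{ij}B_{ij}XB_{ij}.
\]
The off-diagonal entries of $X$ equal $X_o=(X_\parallel-X_\perp)/n$, and the diagonal entries equal $X_\perp+X_o$. Therefore
\[
\dot X_\parallel=\mu X_\perp+2\mu X_o\le\mu X_\perp+\frac{2\mu}nX_\parallel,\qquad
\dot X_\perp=(\mu-2\lambda)X_\perp+\mu\frac{n-2}{n-1}X_o\le-\mu X_\perp+\frac\mu nX_\parallel .
\]
At $r=\rho_1$ we have $X_\parallel=1$ and $X_\perp\le e^{-\mu\rho_1/2}$. Put $\rho_0=\rho_2-\rho_1$ and $\Omega=(1+e^{-\mu\rho_1/2})e^{3\mu\rho_0/n}$. Adding the two inequalities shows that $X_\parallel+X_\perp\le\Omega$ on $[\rho_1,\rho_2]$. The second inequality then gives $X_\perp(\rho_2)\le e^{-\mu\rho_0}+\Omega/n$.

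Integrate over the final averaging phase, whose length $\rho_3-\rho_2$ is independent of $\Omega$ and has mean at most $\theta$:
\[
\mathcal V\le\theta\,(\E\Omega-1)+\frac2\mu\big(n\,\E e^{-\mu\rho_0}+\E\Omega\big).
\]
Here $\E e^{-\mu\rho_0}=(1+1/\Lambda)^{-\lceil\Lambda^2\rceil}\le e^{1/2}/n$. Since $\rho_1$ and $\rho_0$ are independent,
\[
\E\Omega=\Big[1+\Big(1+\frac1{2\Lambda}\Big)^{-k_1}\Big]\Big(1-\frac3{n\Lambda}\Big)^{-\lceil\Lambda^2\rceil}\longrightarrow1 .
\]
Thus $\mathcal V=o(\ell)$, and \eqref{eq:final} gives $J\le(1+o(1))\Tr(PSP)\,\ell$. Part (a) supplies the reverse inequality.

\begin{thebibliography}{99}
\bibitem{Saber2005} R. Olfati-Saber, ``Distributed Kalman filter with embedded consensus filters,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2005.
\bibitem{Cattivelli2010} F. S. Cattivelli and A. H. Sayed, ``Diffusion strategies for distributed Kalman filtering and smoothing,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 9, 2010.
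\bibitem{Boyd2006} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.
\bibitem{Kar2011} S. Kar and J. M. F. Moura, ``Gossip and distributed Kalman filtering: Weak consensus under weak detectability,'' \emph{IEEE Trans. Signal Process.}, vol. 59, no. 4, 2011.
\bibitem{Li2014} D. Li, S. Kar, J. M. F. Moura, H. V. Poor, and S. Cui, ``Distributed Kalman filtering over massive data sets: Analysis through large deviations of random Riccati equations,'' arXiv:1402.0246, 2014.
\bibitem{Khan2011} U. A. Khan and A. Jadbabaie, ``Networked estimation under information constraints,'' arXiv:1111.4580, 2011.
\bibitem{Qin2018} J. Qin, J. Wang, L. Shi, and Y. Kang, ``Randomized consensus based distributed Kalman filtering over wireless sensor networks,'' arXiv:1810.02531, 2018.
\bibitem{Battilotti2020} S. Battilotti, F. Cacace, M. d'Angelo, and A. Germani, ``Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems,'' \emph{Automatica}, vol. 122, 2020.
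\bibitem{Perez2025} I. Perez-Salesa, R. Aldana-Lopez, and C. Sagues, ``A note on optimal distributed state estimation for linear time-varying systems,'' arXiv:2510.18712, 2025.
\bibitem{Battilotti2023} S. Battilotti, F. Cacace, and M. d'Angelo, ``Consensus analysis of random sub-graphs for distributed filtering with link failures,'' arXiv:2305.04555, 2023.
\bibitem{Xiao2007} L. Xiao, S. Boyd, and S.-J. Kim, ``Distributed average consensus with least-mean-square deviation,'' \emph{J. Parallel Distrib. Comput.}, vol. 67, no. 1, 2007.
\bibitem{Bamieh2012} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 9, 2012.
\bibitem{Franceschelli2019} M. Franceschelli and A. Gasparri, ``Multi-stage discrete time and randomized dynamic average consensus,'' \emph{Automatica}, vol. 99, 2019.
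\bibitem{Freudenberg1985} J. S. Freudenberg and D. P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 6, 1985.
\bibitem{Aldous2012} D. Aldous and D. Lanoue, ``A lecture on the averaging process,'' \emph{Probab. Surveys}, vol. 9, 2012.
\bibitem{Caputo2022} P. Caputo, M. Quattropani, and F. Sau, ``Cutoff for the averaging process on the hypercube and complete bipartite graphs,'' arXiv:2212.08870, 2022.
\bibitem{Fiol2009} M. A. Fiol and E. Garriga, ``Number of walks and degree powers in a graph,'' \emph{Discrete Math.}, vol. 309, 2009.
\bibitem{Simon2005} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society, 2005.
\bibitem{Ghosh2008} A. Ghosh, S. Boyd, and A. Saberi, ``Minimizing effective resistance of a graph,'' \emph{SIAM Rev.}, vol. 50, no. 1, 2008.
\bibitem{Janson1999} S. Janson, ``One, two and three times $\log n/n$ for paths in a complete graph with random weights,'' \emph{Combin. Probab. Comput.}, vol. 8, 1999.
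\bibitem{Gupta2009} V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray, and B. Hassibi, ``Data transmission over networks for estimation and control,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 8, 2009.
\bibitem{Mosk2008} D. Mosk-Aoyama and D. Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 7, 2008.
\end{thebibliography}
\end{document}
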